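# A short proof of finite convergence for modified concavity cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization over a polytope, up to a fixed tolerance $\varepsilon>0$, of a concave function on $\mathbb R^n$ with bounded upper level sets. Porembski (2001) showed that a pure cutting plane algorithm for this problem is finite if each concavity cut is rederived from a cone whose apex has been pulled away from the polytope. We prove this by a single compactness argument, with no estimates of angles or lengths. A planar example shows that, contrary to a claim in that paper, the modified cut can be weaker than the concavity cut. The defect disappears if the cone is spanned by the part of the polytope that survives the concavity cut. The same argument then shows that the new cut lies a uniform distance beyond the concavity cut.

**Key words:** Concave minimization, concavity cut, Tuy cut, cone adaptation, finite convergence.

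## 1. Introduction

This paper deals with cutting plane algorithms for minimizing a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P$. We assume throughout that the upper level sets of $f$ are bounded and that a tolerance $\varepsilon>0$ is fixed. A cutting plane algorithm repeatedly removes a piece of $P$ on which the best known value cannot be improved by more than $\varepsilon$, and it stops when nothing is left.

The classical way to remove such a piece is the concavity cut of Tuy (1964), on which Cabot (1974) based a pure cutting plane algorithm. An algorithm of this kind is finite if the depths of its cuts stay bounded away from zero (cf. Horst and Tuy, 1996, Theorem V.2), but concavity cuts can be arbitrarily shallow. One remedy is to add the facial cuts of Majthay and Whinston (1974). For quadratic objectives, deeper cuts were given by Konno (1976) and by Qu, Zeng and Lou (2023).

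Porembski (2001) obtained finiteness by modifying the concavity cut itself. He moves the apex of the cone backwards along the normal of the cut, spans a new cone from there, and shifts the hyperplane as far as this cone permits. His main result is that these cuts are valid, have a depth bounded below by a positive constant, and make the algorithm finite. A sequel (Porembski, 2002) takes up the case $\varepsilon=0$, which we do not consider.

The only proof of this result known to us is the original one. It starts from a uniform gap between level sets and deduces a bound on the angles of the new cone. It combines this with a bound on the lengths of the edges beyond a supporting hyperplane, and then applies the criterion of Horst and Tuy. A separate argument with two cases compares the new cut with the concavity cut.

We replace these steps by one observation. A linear function that increases from the apex to a vertex keeps increasing beyond that vertex, and since the possible configurations form a compact set, the further increase has a positive lower bound. The construction of the cut, including its use of the tolerance at both ends of an edge, is Porembski's. The validity argument is Tuy's, and the passage from depth to finiteness is that of Horst and Tuy. Both are short and are proved here.

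The comparison with the concavity cut (Porembski, 2001, Theorem 3.3) is false as stated, and we give a counterexample. We therefore treat, together with Porembski's cut, a variant in which the concavity cut is applied before the new cone is spanned. For this variant the depth bound itself says that the cut is strictly deeper than the concavity cut, so no separate comparison is needed. The idea of improving a cut by looking only at what lies beyond it already occurs in Konno (1976) and in Section 5 of Porembski (2001).

The second section fixes the notation and recalls concavity cuts. The third contains the modified cuts and the complete proof of the main theorem. The fourth, on which that proof does not depend, compares the various cuts. We close with some remarks.

## 2. Valid Cuts and Concavity Cuts

We study the problem

$$
\text{minimize } f(x)\quad\text{s.t. } x\in P, \tag{2.1}
$$

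where $P\subset\mathbb R^n$ is a nonempty polytope and $f$ is concave on $\mathbb R^n$, hence continuous. The level sets

$$
L(\gamma)=\{x\in\mathbb R^n\mid f(x)\ge\gamma\}
$$

are assumed to be bounded, so they are compact and convex. Let $f^*$ be the optimal value of (2.1). A point $x\in P$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

The algorithm keeps a current polytope $P_k\subseteq P$ and an *incumbent* $\widehat x$, which is the best point of $P$ found so far. Its value $\widehat f=f(\widehat x)$ never increases and is at least $f^*$. A cut is *valid* if all points of $P_k$ that it removes lie in $L(\widehat f-\varepsilon)$. It *dominates* another cut if it removes every point of $P_k$ that the other removes.

Consider a ray starting at a point $p$ with $f(p)\ge\widehat f$. Its last point $e$ in $L(\widehat f-\varepsilon)$ is called its *exit point*. By continuity,

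$$
f(e)=\widehat f-\varepsilon\le f(p)-\varepsilon. \tag{2.2}
$$

All validity statements below rest on the following standard fact (cf. Tuy, 1964; Glover, 1973).

**LEMMA 2.1** *Let $g$ be affine with $g(z)<\beta\le g(e_i)$ for $i=1,\dots,s$. Then every point $x\in z+\operatorname{cone}(e_1-z,\dots,e_s-z)$ with $g(x)\le\beta$ is a convex combination of $z,e_1,\dots,e_s$. The weight of $z$ is positive if $g(x)<\beta$.*

*Proof.* If $x=z+\sum_i\mu_i(e_i-z)$ with $\mu_i\ge0$, then $g(x)-g(z)\ge(\beta-g(z))\sum_i\mu_i$. Hence $\sum_i\mu_i\le1$, with strict inequality if $g(x)<\beta$. □

Let $x_0$ be a vertex of $P_k$ with $f(x_0)\ge\widehat f$. Let $C$ be the smallest cone with apex $x_0$ that contains $P_k$, and let $a_1,\dots,a_r$ be the exit points of its edges. Since $C$ is pointed, there is a vector $c\neq0$ such that

$$
h(x):=c^{\mathsf T}(x-x_0)
$$

satisfies $h(a_j)\ge1$ for all $j$. We call $h(x)\ge1$ a *concavity cut*. At a nondegenerate vertex the usual choice is $h(a_j)=1$ for all $j$, but we do not require this. The cut is valid by Lemma 2.1, and $h\ge0$ on $P_k$. The next section uses only these two properties.

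## 3. Modified Cuts and Finite Convergence

Given a concavity cut, choose $\alpha\in\{0,1\}$ and put

$$
Q=\{x\in P_k\mid h(x)\ge\alpha\}.
$$

Thus $Q=P_k$ for $\alpha=0$, while for $\alpha=1$ the set $Q$ is what the concavity cut leaves of $P_k$. If $Q\ne\emptyset$, we proceed as follows.

1. Let $z$ be the exit point of the ray from $x_0$ in the direction $-c$.
2. Take the smallest cone with apex $z$ that contains $Q$. It is pointed, because $h(z)<0$ and $h\ge0$ on $Q$. Choose vertices $v_1,\dots,v_s$ of $Q$, one on each of its edges, and update the incumbent with them.
3. Let $e_i$ be the exit point of the ray from $v_i$ in the direction $v_i-z$, and set $\beta=\min_i h(e_i)$.

The *modified cut* is $h(x)\ge\beta$. Its *depth*, the distance from $x_0$ to its hyperplane, is $\beta/\|c\|$.

For $\alpha=0$ this is the cut $c^{\mathsf T}(x-x_0)\ge\beta_0$ of Porembski (2001), who writes $x_0'$ for $z$. He assumes that no $v_i$ improves the incumbent, in which case the update in Step 2 does nothing. The algorithm is as follows.

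**ALGORITHM A**

> Set $P_0:=P$, $\widehat f:=\infty$ and $k:=0$.
>
> **While** $P_k\ne\emptyset$ **do**
>
> - choose any vertex $x_0$ of $P_k$, e.g., a local optimum, and update the incumbent;
> - derive a concavity cut at $x_0$ and choose $\alpha\in\{0,1\}$;
> - if $Q=\emptyset$, set $P_{k+1}:=\emptyset$; otherwise perform Steps 1–3 and set $P_{k+1}:=\{x\in P_k\mid h(x)\ge\beta\}$;
> - set $k:=k+1$.

**THEOREM 3.1** *Let $f$ be concave on $\mathbb R^n$ with bounded level sets $L(\gamma)$, let $P$ be a nonempty polytope, and let $\varepsilon>0$. There is a constant $\rho>0$, depending only on $f$, $P$ and $\varepsilon$, such that every modified cut is valid and satisfies*

$$
\beta\ge\alpha+\rho\|c\|. \tag{3.1}
$$

*Algorithm A stops after finitely many iterations with an $\varepsilon$-optimal incumbent. It still does so if any of the modified cuts are replaced by valid cuts that dominate them.*

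*Proof.* Let $T$ be the set of all quadruples $(x,z,v,e)$ of points of $L(f^*-\varepsilon)$ with

$$
f(z)\le f(x)-\varepsilon,\qquad f(e)\le f(v)-\varepsilon,\qquad v\in[z,e],\qquad (x-z)^{\mathsf T}(v-x)\ge0 .
$$

These conditions are closed, so $T$ is compact. The first two give $z\ne x$ and $e\ne v$. The linear function $y\mapsto(x-z)^{\mathsf T}y$ is larger at $x$ than at $z$, and by the last condition it is also larger at $v$ than at $z$. It therefore increases strictly along $[z,e]$ and is larger at $e$ than at $v$. Hence the continuous function

$$
\phi(x,z,v,e)=\frac{(x-z)^{\mathsf T}(e-v)}{\|x-z\|}
$$

is positive on $T$, and so it has a lower bound $\rho>0$ there.

For a modified cut, $x_0-z$ is a positive multiple of $c$. By (2.2) and $h(v_i)\ge\alpha\ge0$, each quadruple $(x_0,z,v_i,e_i)$ belongs to $T$. Thus $h(e_i)-h(v_i)\ge\rho\|c\|$ for all $i$, which proves (3.1).

By Lemma 2.1, the points removed from $Q$ lie in $\operatorname{conv}(z,e_1,\dots,e_s)\subseteq L(\widehat f-\varepsilon)$. The points of $P_k\setminus Q$ lie in $L(\widehat f-\varepsilon)$ because the concavity cut is valid. So the modified cut is valid.

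After this cut or one that dominates it, every $y\in P_{k+1}$ satisfies $\|y-x_0\|\ge h(y)/\|c\|\ge\rho$. The vertices $x_0$ chosen in different iterations are therefore at least $\rho$ apart. Since $P$ is bounded, the algorithm stops. By then each $x\in P$ has been removed by a valid cut, and $\widehat f$ has never increased, so $f(x)\ge f(\widehat x)-\varepsilon$. □

For $\alpha=0$, Theorem 3.1 is Porembski's result. For $\alpha=1$, it says in addition that the cut lies at least the distance $\rho$ beyond the concavity cut, whether or not $f$ is strictly concave. Degenerate vertices and polytopes of lower dimension need no separate treatment.

**REMARK 3.1** The proof needs no value for $\rho$, but the original one is easily recovered. Let $\Delta$ be the diameter of $L(f^*-\varepsilon)$. Let $\delta>0$ be a lower bound for the distance between two points of this set whose values differ by at least $\varepsilon$; for instance, $\delta=\varepsilon/M$ with $M$ a Lipschitz constant of $f$ on the set. On $T$ the vector $e-v$ is a positive multiple of $v-z$, and $(x-z)^{\mathsf T}(v-z)\ge\|x-z\|^2$. Hence

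$$
\phi\ \ge\ \frac{\|e-v\|\,\|x-z\|}{\|v-z\|}\ \ge\ \frac{\delta^2}{\Delta},
$$

which is the estimate (3.12) of Porembski (2001).

## 4. Comparing the Cuts

Throughout this section $\alpha=0$.

### 4.1. THE CONCAVITY CUT

Theorem 3.3 of Porembski (2001) asserts that $\beta\ge1$, and that $\beta>1$ if $f$ is strictly concave. The following example contradicts both assertions. It is the reason for including the case $\alpha=1$ above.

**EXAMPLE 4.1** Let $\varepsilon=12$,

$$
f(\xi,\eta)=-(\xi-3\eta)^2-(\eta-1)^2,\qquad P=\operatorname{conv}\{(0,0),(2,1),(4,1),(6,2)\}.
$$

The function $f$ is strictly concave, has bounded level sets, and equals $-1$ at all four vertices of the parallelogram $P$. So $x_0=(0,0)$ is a nondegenerate optimal vertex, and exit points have the value $-13$.

The edges of $C$ exit at $(6,3)$ and $(12,3)$. The usual concavity cut is therefore $\eta/3\ge1$, and $z=(0,-1)$. The edges of the new cone pass through $(0,0)$ and $(4,1)$ and exit at $e_1=(0,6/5)$ and $e_2=(10,4)$. Hence $\beta=2/5$. The concavity cut removes all of $P$, whereas the modified cut $\eta\ge6/5$ retains the vertex $(6,2)$.

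Case 2 of the original proof assumes that the edges in question enter the interior of $C$. In the example, the edge through $x_0$ does not. Both assertions do hold when the normal $c$ points into the cone, in the following sense.

**PROPOSITION 4.1** *If $x_0+c\in C$, then $\beta\ge1$. If $n\ge2$, $x_0+c\in\operatorname{int}C$ and $f$ is strictly concave, then $\beta>1$.*

*Proof.* Write $z=x_0-\lambda c$ and $e_i=v_i+\sigma(v_i-z)$ with $\lambda,\sigma>0$. Then

$$
e_i=x_0+(1+\sigma)(v_i-x_0)+\sigma\lambda c\in C.
$$

Suppose that $h(e_i)\le1$. By Lemma 2.1, $e_i$ is a convex combination of $x_0,a_1,\dots,a_r$. If $h(e_i)<1$, then $x_0$ has positive weight, so $f(e_i)>\widehat f-\varepsilon$, contrary to (2.2). Under the stronger hypotheses $e_i$ is interior to $C$ and so differs from $x_0,a_1,\dots,a_r$. Strict concavity then gives the same contradiction for $h(e_i)=1$. □

### 4.2. TILTED CUTS

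Porembski also tilts the modified cut. Let $b_i$ be the point of $[z,e_i]$ with $h(b_i)=\beta$. His linear program (3.15) minimizes $c^{\mathsf T}d$ over all $d$ for which $g(x):=d^{\mathsf T}(x-x_0)$ satisfies

$$
g(b_i)\le1\le g(e_i)\qquad\text{for } i=1,\dots,s. \tag{4.1}
$$

These cuts are covered by the last sentence of Theorem 3.1.

**PROPOSITION 4.2** *If (4.1) holds, then the cut $g(x)\ge1$ is valid and dominates the modified cut.*

*Proof.* Lemma 2.1, applied to $h$, gives $x_0\in\operatorname{conv}(z,e_1,\dots,e_s)$. Since $g(x_0)=0$ and $g(e_i)\ge1$, it follows that $g(z)<1$. The lemma, applied to $g$, now gives validity. Finally, any $x\in P_k$ with $h(x)<\beta$ is a convex combination of $z,b_1,\dots,b_s$ with positive weight on $z$. Therefore $g(x)<1$. □

Domination takes the place of the inequality $1/\|d\|\ge\beta/\|c\|$ stated in the original paper, which can fail. In Example 4.1 we have $b_1=e_1$, so every feasible $d$ has second coordinate $5/6$ and is optimal. The vector $d=(-7/30,\,5/6)$ is feasible and has $1/\|d\|<6/5=\beta/\|c\|$.

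## 5. Concluding Remarks

The proof of Theorem 3.1 shows what pulling the apex achieves. It makes the normal of the cut the difference of two points whose values are at least $\varepsilon$ apart. This condition survives passage to a limit, and it forces $h$ to increase strictly along every edge of the cone. For the unmodified concavity cut the apex is $x_0$ itself, and the argument gives nothing. We make no claim about the finiteness of the algorithm based on unmodified cuts.

The proof does not depend on how the edges in Step 2 are found. They can be obtained from the finitely many vertices of $Q$, and Section 4 of Porembski (2001) describes a procedure designed for this task. Our argument shortens the analysis of the cuts but does not reduce the cost of computing them.

## References

Cabot, A.V. (1974), Variations on a Cutting Plane Method for Solving Concave Minimization Problems with Linear Constraints, *Naval Research Logistics Quarterly* **21**, 265–274.

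Glover, F. (1973), Convexity Cuts and Cut Search, *Operations Research* **21**, 123–134.

Horst, R. and Tuy, H. (1996), *Global Optimization (Deterministic Approaches)*, 3rd edition, Springer, Berlin.

Konno, H. (1976), Maximization of a Convex Quadratic Function under Linear Constraints, *Mathematical Programming* **11**, 117–127.

Majthay, A. and Whinston, A. (1974), Quasi-Concave Minimization Subject to Linear Constraints, *Discrete Mathematics* **9**, 35–59.

Porembski, M. (2001), Finitely Convergent Cutting Planes for Concave Minimization, *Journal of Global Optimization* **20**, 113–136.

Porembski, M. (2002), Cone Adaptation Strategies for a Finite and Exact Cutting Plane Algorithm for Concave Minimization, *Journal of Global Optimization* **24**, 89–107.

Qu, Z., Zeng, T. and Lou, Y. (2023), Globally Solving Concave Quadratic Programs via Doubly Nonnegative Relaxation, arXiv:2302.05930.

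Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* **5**, 1437–1440.
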